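# Self-Sustained Spiking in a Two-Neuron Controller for Linear Systems: Matching Bounds on the Firing Rate and the Leak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guarantees for the two-neuron leaky integrate-and-fire controller of Petri, Scheres, Steur and Heemels extend to single-input single-output linear plants of arbitrary order. We assume that the static feedback emulated by the neurons is stabilizing, and that its complementary sensitivity lies below a non-increasing envelope with peak $\gamma$ and noise bandwidth $\beta$. For $\gamma\le 1/2$ and leak at most $\beta/20$, the worst long-run firing rate lies between $\beta/10$ and $10\beta$. For the same envelopes, the leak needed for global asymptotic stability of all these loops lies between $\beta/20$ and $20\beta$. The lower bounds come from stable plants with loop gain below $\gamma$ that spike periodically, on an orbit that is attracting when the leak is positive. We also show that the dwell-time and ultimate bound known for unstable scalar plants are not uniform under arbitrarily small stable additive dynamics. Finally, for first-order envelopes with corner frequency $\Omega$ and $\gamma\le1/10$, merging the two neurons into one signed neuron reduces both worst-case quantities from order $\gamma^2\Omega$ to at most $\Omega e^{8-\pi/(4\gamma)}$.

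## I. Introduction

A spiking controller acts only when it fires, so its firing rate measures the cost of running it. Ideally, it stops firing once the plant needs no further correction.

Petri, Scheres, Steur and Heemels [1] proposed a controller with two leaky integrate-and-fire neurons, driven by the positive and negative parts of the measured output. For unstable scalar plants, they proved an ultimate bound of twice the spike amplitude and a positive dwell-time. They remarked that asymptotic stability is possible for stable scalar plants under some conditions, and left higher-order plants for future work.

Global practical stability is now known for plants of any order whenever the emulated static feedback is stabilizing. See [2] for non-leaky neurons and [3] for leaky ones. The latter also bounds the inter-spike times of each neuron. Nonlinear plants and spiking communication are treated in [4], [5], and semi-global asymptotic stability is obtained in [6] by giving up fixed spike amplitudes. The bounds in [2]–[4] depend on the state-space data of the individual plant. They leave open which features of the loop determine the firing rate, and when the firing stops.

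A closely related device is the sigma pulse-frequency modulator of Pavlidis and Jury [7], which has one signed leaky integrator. Frequency-domain stability criteria for pulse-modulated loops are developed in [8]. On scalar plants with zero initial potentials, this modulator and the controller of [1] generate the same spikes.

Our first contribution is a pair of bounds, independent of the plant order, that match up to constants. They identify a noise bandwidth as the quantity governing both the worst-case firing rate and the leak needed to stop the firing. In particular, for any neuron parameters, there are stable plants with arbitrarily small loop gain that spike forever. Hence no condition on the $\mathcal H_\infty$ loop gain alone can upgrade practical stability to asymptotic stability.

Our second contribution concerns the scalar plant of [1]. Arbitrarily small stable additive dynamics can make its firing rate and output amplitude arbitrarily large.

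Our third contribution is an exponential separation between the controller of [1] and the modulator of [7] at small loop gain. The two neurons rectify the output before integrating it, so a fast oscillation charges both of them. In a signed integrator, the same oscillation largely cancels. To our knowledge, neither the matching bounds nor this separation have appeared before.

Section II collects preliminaries and Section III states the problem. The results are presented in Section IV and evaluated in Section V. Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries

We write $[v]_+:=\max(0,v)$. The norm and inner product of $L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The $L^1$ norm is $\|\cdot\|_1$, and the $\mathcal H_\infty$ norm of a transfer function is $\|\cdot\|_\infty$. Let $\hat f(\omega):=\int f(t)e^{-i\omega t}dt$ and $D_hf:=f(\cdot+h)-f$. If $f$ has total variation $\mathrm{TV}(f)$ on $\mathbb R$, then, for $h>0$,
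$$\|D_hf\|_1\le h\,\mathrm{TV}(f),\qquad \|D_hf\|^2\le h\,(\sup f-\inf f)\,\mathrm{TV}(f).\tag{1}$$

We use two published inequalities. Let $t_1,\dots,t_n$ be distinct reals, and let $d_j$ be the distance from $t_j$ to the nearest other one, with $d_1=\infty$ if $n=1$. The Montgomery–Vaughan inequality [9, Corollary 2] gives, for all $\Omega>0$,
$$\int_{-\Omega}^{\Omega}\Big|\sum_je^{-i\omega t_j}\Big|^2d\omega\le\sum_j\Big(2\Omega+\frac{3\pi}{d_j}\Big).\tag{2}$$
For finitely many reals $w_m$ and independent phases $\theta_m$ uniform on $[0,2\pi)$, Sawa's sharp Khintchine inequality [10] gives
$$\mathbb E\Big|\sum_mw_me^{i\theta_m}\Big|\ge\frac{\sqrt\pi}{2}\Big(\sum_mw_m^2\Big)^{1/2}.\tag{3}$$

## III. Closed-loop model and problem statement

Consider the plant $\dot x=Ax+Bu$, $y=Cx$, with scalar $u$ and $y$ and transfer function $G$. The controller of [1] has spike amplitude $\alpha>0$, threshold $\Delta>0$ and leak $\mu\ge0$. The closed-loop state is $q=(x,\xi_1,\xi_2)$, with potentials $\xi_1,\xi_2\in[0,\Delta]$. Setting $y_1:=[y]_+$ and $y_2:=[-y]_+$, the flow and jumps are
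$$\begin{aligned}
&\dot x=Ax,\quad \dot\xi_\ell=-\mu\xi_\ell+y_\ell, &&\ell\in\{1,2\},\\
&x^+=x+(-1)^\ell\alpha B,\quad \xi_\ell^+=0,\quad \xi_{3-\ell}^+=\xi_{3-\ell}, &&\text{when }\xi_\ell=\Delta.
\end{aligned}\tag{4}$$

Maximal solutions exist for all times and are not Zeno (Appendix A). We regard them as right-continuous functions of $t$. If $N(t)$ counts the spikes in $[0,t]$, define
$$r(q):=\limsup_{t\to\infty}\frac{N(t)}t,\qquad Y(q):=\limsup_{t\to\infty}\frac1\Delta\Big(\frac1t\int_0^ty^2\Big)^{1/2}.$$
Any dwell-time of $q$ is at most $1/r(q)$. Any ultimate bound on $|y|$ is at least $\Delta Y(q)$.

The neurons emulate the feedback $u=-ky$, where $k:=\alpha/\Delta$. Its complementary sensitivity is
$$T(s):=kC(sI-A+kBC)^{-1}B=\frac{kG(s)}{1+kG(s)}.$$

An *envelope* is a continuous, non-increasing, square-integrable function $W:[0,\infty)\to(0,\infty)$ with $\liminf_{\omega\to\infty}\omega W(\omega)>0$. Its *peak* and *noise bandwidth* are
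$$\gamma:=W(0),\qquad\beta:=\frac1\pi\int_0^\infty W(\omega)^2d\omega.$$
For fixed $\alpha,\Delta$, let $\mathcal P(W)$ be the set of plants, of any order, such that $A-kBC$ is Hurwitz and $|T(i\omega)|\le W(|\omega|)$ for all $\omega$. Every plant with $A-kBC$ Hurwitz belongs to such a class. The standard example is the first-order envelope
$$W(\omega)=\frac{\gamma\Omega}{\sqrt{\omega^2+\Omega^2}},\qquad \beta=\frac{\gamma^2\Omega}2.\tag{5}$$

We seek two quantities:

- The *worst firing rate* $r^*(W,\mu)$ is the supremum of $r(q)$ over all plants in $\mathcal P(W)$ and all solutions.
- The *critical leak* $\mu^*(W)$ is the infimum of the $\mu_0\ge0$ such that the origin of (4) is globally asymptotically stable (GAS) for every plant in $\mathcal P(W)$ and every $\mu>\mu_0$.

## IV. Main results

We begin with guarantees that hold throughout $\mathcal P(W)$.

**Theorem 1.** *Consider (4) with a plant in $\mathcal P(W)$ and $\mu\ge0$.*

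*(i) Every maximal solution satisfies $r(q)\le Y(q)\le\pi^2\beta+2\gamma\mu$.*

*(ii) Suppose $\gamma<1$ and let $K=\pi^2/(1-\gamma)^2$. Every solution with infinitely many spikes satisfies*
$$\max\{r(q),2\mu\}\le K\beta,$$
*and the origin is GAS if $\mu>K\beta/2$. If $\gamma\le1/5$, one may take $K=2/(1-3\gamma)$, or $K=1/(1-3\gamma)$ for the envelope (5).*

Item (i) includes unstable plants. The next theorem provides the examples that limit these guarantees.

**Theorem 2.** *Let $W$ be an envelope, $\mu\ge0$ and $r>0$. Put $\psi:=2\mu/(1-e^{-2\mu/r})$, with $\psi:=r$ if $\mu=0$. Suppose*
$$\gamma^2r+\frac\pi2(1+\gamma)^2\frac{\psi^2}{r}<\beta.\tag{6}$$
*Then there is a plant in $\mathcal P(W)$, with $A$ Hurwitz and $\|kG\|_\infty\le\gamma/(1+\gamma)$, for which the following hold.*

*(i) System (4) has a periodic solution in which the neurons fire alternately, with consecutive spikes $1/r$ apart.*

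*(ii) If $\mu>0$, this orbit is locally asymptotically stable and attracts a solution whose initial potentials are both zero.*

*The plant can also be chosen so that the $\mathcal H_2$ norm of $T$ is arbitrarily small.*

The last assertion shows why an envelope is needed: Theorem 1 is false if $\beta$ is replaced by the squared $\mathcal H_2$ norm of $T$ itself.

The plants are banks of narrow resonances tuned to the harmonics of the spike train. Each resonance may be weak. With suitable phases, however, $M$ equal resonances deliver on the order of $\sqrt M$ times the rectified charge of one.

**Corollary 1.** *For every envelope with $\gamma\le1/2$,*
$$\frac\beta{10}\le r^*(W,\mu)\le10\beta\quad\text{for }0\le\mu\le\frac\beta{20},\qquad\quad \frac\beta{20}\le\mu^*(W)\le20\beta.$$
*For the envelope (5), as $\gamma\to0$ and uniformly in $\Omega$,*
$$\frac1\pi-o(1)\le\frac{r^*(W,0)}{\gamma^2\Omega}\le\frac12+o(1),\qquad\frac1{16}-o(1)\le\frac{\mu^*(W)}{\gamma^2\Omega}\le\frac14+o(1).$$

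The same construction applies near the plant of [1, Theorem 1].

**Theorem 3.** *Fix $a>0$, neuron parameters with $k>a$, and $\varepsilon>0$. For every sufficiently large $r$ there is a stable, strictly proper system $E$ of order at most $\pi/(2\varepsilon^2)+2$ with the following properties.*

*(i) $\|kE\|_\infty\le\varepsilon$, and the impulse response of $kE$ has supremum norm and $L^2$ norm at most $\varepsilon$.*

*(ii) With the plant $1/(s-a)+E(s)$, system (4) has a periodic solution with consecutive spikes $1/r$ apart and $\sup|y|\ge r\Delta$.*

If $\varepsilon<\min\{1,(k-a)/a\}$, the linear small-gain theorem shows that $u=-ky$ stabilizes all these plants. Each spiking loop is then globally practically stable by [3]. Nevertheless, no dwell-time or output ultimate bound holds for all their solutions, although their order is bounded and the neuron parameters are fixed.

We finally replace the two neurons by the signed neuron of [7], with state $\eta\in[-\Delta,\Delta]$:
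$$\begin{aligned}&\dot x=Ax,\quad\dot\eta=-\mu\eta+y,\\ &x^+=x-\alpha B\operatorname{sign}\eta,\quad\eta^+=0\quad\text{when }|\eta|=\Delta.\end{aligned}\tag{7}$$

**Theorem 4.** *Let $W$ be the envelope (5) with $\gamma\le1/10$.*

*(i) For every plant in $\mathcal P(W)$, every solution of (7) with infinitely many spikes satisfies*
$$\max\{r(q),\mu\}\le\Omega\,e^{8-\pi/(4\gamma)}.$$
*The origin of (7) is GAS whenever $\mu$ exceeds this bound.*

*(ii) For $\mu=0$, some plant in $\mathcal P(W)$ gives a periodic solution of (7) with firing rate at least $\frac{\sqrt\gamma}{36}\,\Omega\,e^{-\pi/(2\gamma)}$.*

Without leak, the worst firing rate is therefore $\Omega e^{-\Theta(1/\gamma)}$ for the signed neuron as $\gamma\to0$, compared with $\Theta(\gamma^2\Omega)$ for the two rectified neurons.

**Remark 1.** Theorem 1 bounds long-run averages, not individual inter-spike times. The orbits in Theorems 3 and 4 are not claimed to be attracting. The orbit in Theorem 3 is not claimed to be reachable from zero potentials.

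## V. Numerical example

We evaluate the bounds for the parameters of [1], namely $\alpha=0.5$, $\Delta=0.1$ and $\mu=0.5$. No simulation is involved.

For the plant $1/(s-1)$ used there, $T=5/(s+4)$ and the envelope $|T|$ has $1/\beta=0.32$. This is close to the steady-state inter-spike time $0.341$ reported in [1]. By Theorem 3, additive dynamics of order at most $159$ and loop gain at most $0.1$ can make the inter-spike time arbitrarily short.

Now take (5) with $\gamma=0.02$ and $\Omega=10^5$, so that $\beta=20$. Every plant in this class is stable. Condition (6) holds with $r=11$, so one of them has an attracting orbit with $11$ spikes per time unit. By Theorem 1, none sustains more than $21.3$. The critical leak lies between $2.4$ and $10.7$. With the signed neuron, every leak $\mu\ge3\cdot10^{-9}$ makes the whole class GAS.

## VI. Conclusions

For envelopes with peak at most $1/2$, the noise bandwidth determines both the critical leak and the worst firing rate at small leak, up to absolute constants. Small loop gain alone ensures neither a low firing rate nor asymptotic stability. For first-order envelopes with small peak, a signed neuron is exponentially better in both respects. The exact constants in Corollary 1 remain open, as does the exact exponent in Theorem 4.

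## Appendix

### A. Common estimates

Dividing the state by $\Delta$ and replacing $B$ by $kB$, we assume $\alpha=\Delta=k=1$. Let $A_c:=A-BC$ and $f_t:=f\mathbf 1_{[0,t]}$, and write $N=N(t)$. The letter $c$ denotes constants that may depend on the plant and solution, but not on $t$.

Let $\nu_\ell$ be the sum of unit Dirac masses at the spikes of neuron $\ell$. Put $\nu:=\nu_1-\nu_2$ and $\eta:=\xi_1-\xi_2$. For (7), let $\nu$ be the signed spike train. In both systems, $|\eta|\le1$ and
$$\dot x=Ax-B\nu,\qquad\dot\eta=-\mu\eta+y-\nu.$$

Following [3], introduce the continuous variable $z:=x-B\eta$. It satisfies
$$\dot z=A_cz+(A_c+\mu I)B\eta.$$
Thus $y$ is bounded on bounded intervals, which excludes finite escape and Zeno behavior. If $A_c$ is Hurwitz, then $z$ and $y$ are bounded, and
$$y(s)=Ce^{A_cs}z(0)+(\mathcal K\eta_t)(s),\qquad0\le s\le t,\tag{8}$$
where $\mathcal K$ is the causal operator with frequency response $(i\omega+\mu)T(i\omega)$. We write $\mathcal T$ for the causal operator with transfer function $T$.

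In (4), a *gap* of neuron $\ell$ is an interval $I\subset[0,t]$ between two of its consecutive spikes. The two neurons have at least $N-2$ gaps in total. On each gap, $\int_Ie^{-\mu(\sup I-s)}y_\ell(s)ds=1$. Hence, using Cauchy–Schwarz for the second inequality,
$$\int_Iy_\ell\ge1,\qquad\int_Iy_\ell^2\ge\max\{2\mu,1/|I|\}.\tag{9}$$

**Lemma 1.** *Let $f\in L^2(\mathbb R)$ satisfy $\|D_hf\|^2\le\kappa h$ for all $h>0$. For every non-negative, non-increasing $U\in L^2(0,\infty)$,*
$$\frac1{2\pi}\int U(|\omega|)^2\omega^2|\hat f|^2d\omega\le\frac{\pi\kappa}4\int_0^\infty U^2.$$

*Proof.* Take $h=\pi/\Omega$. For $|\omega|\le\Omega$ we have $|e^{i\omega h}-1|\ge2|\omega|/\Omega$. Plancherel's identity gives
$$\frac1{2\pi}\int_{-\Omega}^\Omega\omega^2|\hat f|^2d\omega\le\frac{\pi\kappa\Omega}4.$$
Each level set $\{\omega:U(|\omega|)^2>v\}$ is a symmetric interval. Apply the estimate to it and integrate over $v>0$. ∎

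### B. Proof of Theorem 1

*Item (i).* By (9), $N-2\le\int_0^t|y|\le\sqrt t\,\|y_t\|$. Thus $r(q)\le Y(q)$.

The function $\xi_\ell\mathbf 1_{[0,t]}$ takes values in $[0,1]$. Its total variation is twice its positive variation, and so is at most $\kappa_\ell:=2(1+\int_0^ty_\ell)$. By (1), (8) and Lemma 1,
$$\|y_t\|\le c+\gamma\mu\sqrt t+\frac\pi2\sum_{\ell}\sqrt{\beta\kappa_\ell}\le c+\gamma\mu\sqrt t+\pi\sqrt{\beta\big(2+\sqrt t\,\|y_t\|\big)}.$$
Divide by $\sqrt t$. Since $Y=Y(q)$ is finite,
$$Y\le\gamma\mu+\pi\sqrt{\beta Y}\le\gamma\mu+\tfrac12(\pi^2\beta+Y),$$
which proves (i).

*Item (ii).* Suppose $N\to\infty$. By (9), for large $t$,
$$\|y_t\|^2\ge\max\{2\mu(N-2),(N-2)^2/t\}.$$
It therefore suffices to prove
$$\limsup_{t\to\infty}\|y_t\|^2/N\le K\beta.\tag{10}$$
Since $\dot x=A_cx+B(y-\nu)$, we have
$$\|y_t\|\le c+\|\mathcal T(y_t-\nu_t)\|.\tag{11}$$

On each gap $I$ of neuron $\ell$, define $f_\ell(s):=\int_{\inf I}^sy_\ell\big/\int_Iy_\ell$, and set $f_\ell=0$ elsewhere. Then $0\le f_\ell\le1$ and $\mathrm{TV}(f_\ell)\le2N_\ell$, where $N_\ell$ counts the spikes of that neuron. By (9), the measure $(y_\ell-\nu_\ell)_t-f_\ell'$ consists of a function between $0$ and $y_\ell$ on $[0,t]$ and at most one atom, of mass $-1$. The functions $y_1,y_2$ are never simultaneously positive. Thus (1), (11) and Lemma 1 give
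$$\|y_t\|\le c+\gamma\|y_t\|+\pi\sqrt{\beta N}.$$
This proves (10) with $K=\pi^2/(1-\gamma)^2$.

Now let $\gamma\le1/5$. Apply (2) to the spikes of neuron $\ell$ and integrate over the level sets of $W^2$. Since $\sum_j1/d_j\le2\sum_I1/|I|$, (9) yields
$$\frac1{2\pi}\int W(|\omega|)^2\big|\widehat{(\nu_\ell)_t}\big|^2d\omega\le\beta N_\ell+3\gamma^2\int_0^ty_\ell^2.$$
Consequently,
$$\|\mathcal T\nu_t\|^2\le\chi\big(\beta N+3\gamma^2\|y_t\|^2\big)$$
with $\chi=2$. For (5), the inverse Fourier transform of $W^2$ is $\beta e^{-\Omega|s|}\ge0$. The cross term between $\nu_1$ and $-\nu_2$ is then non-positive, so $\chi=1$ suffices. From (11),
$$(1-\gamma)\|y_t\|\le c+\sqrt{\chi\beta N+3\chi\gamma^2\|y_t\|^2}.$$
As $(1-\gamma)^2-3\chi\gamma^2\ge1-3\gamma>0$, we obtain (10) with $K=\chi/(1-3\gamma)$.

Finally, $\det(sI-A)=\det(sI-A_c)(1-T(s))$, so $\gamma<1$ implies that $A$ is Hurwitz. If $\mu>K\beta/2$, every maximal solution has finitely many spikes and then converges to zero. Solutions starting sufficiently near zero never spike and remain small. Hence the origin is GAS. ∎

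### C. Resonator banks

Fix $r>0$ and put $\tau:=1/r$. Let $\{t\}\in[0,\tau)$ denote $t$ modulo $\tau$. For $w_m>0$, consider
$$p(t)=\sum_{m=1,3,\dots,2M-1}2w_m\cos(m\pi rt+\theta_m),\qquad p(t+\tau)=-p(t).$$

We use the classical device of random phases. At each fixed $t$, $p(t)=2\operatorname{Re}Z$ for a rotation-invariant random variable $Z$, so $\mathbb E|p(t)|=\frac4\pi\mathbb E|Z|$. By (3) and averaging over $t$, some choice of phases gives a period mean satisfying
$$\overline{|p|}\ge\frac2{\sqrt\pi}\Big(\sum_mw_m^2\Big)^{1/2}.\tag{12}$$
Time shifts preserve both (12) and the form of $p$.

For any phases, write $rp(t)=Ce^{St}b$, where $S$ is skew-symmetric of size $2M$ and $e^{S\tau}=-I$. For $\lambda>0$ and $\zeta\ge0$, define the plant
$$A=S-\zeta I,\qquad B=-\lambda(1-e^{-\zeta\tau})b.\tag{13}$$
Drive it with $\nu=\sum_j(-1)^j\delta_{j\tau}$. If $x(0)=\lambda b$, then $x(\tau^-)=-\lambda e^{-\zeta\tau}b$ and $x(\tau)=-\lambda b$. Hence there is a solution with $x(t+\tau)=-x(t)$ and output
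$$y(t)=\lambda e^{-\zeta\{t\}}rp(t).\tag{14}$$

**Lemma 2.** *Let $V$ be continuous, with $\inf_{\omega\ge0}(1+\omega)V(\omega)>0$ and $w_m\le V(m\pi r)$. Fix $\lambda_1<1$. For all sufficiently small $\zeta>0$ and all $\lambda\le\lambda_1$, plant (13) satisfies $|G(i\omega)|\le V(|\omega|)$. Its impulse response tends to zero uniformly and in $L^2$ as $\zeta\to0$.*

*Proof.* The impulse response is $-\lambda r(1-e^{-\zeta\tau})e^{-\zeta t}p(t)$, and $r(1-e^{-\zeta\tau})\le\zeta$. This proves the last assertion and gives
$$|G(i\omega)|\le\sum_{m,\pm}\frac{\lambda_1w_m\zeta}{|\zeta+i(\omega\mp m\pi r)|}.$$
Choose $\lambda_2\in(\lambda_1,1)$ and $d\in(0,\pi r)$ such that $\lambda_1w_m\le\lambda_2V(\omega)$ whenever $|\omega-m\pi r|\le d$. For $\omega\ge0$, at most one term has $|\omega\mp m\pi r|\le d$, and that term is at most $\lambda_2V(\omega)$. The others total $O(\zeta/(1+\omega))$, which is at most $(1-\lambda_2)V(\omega)$ for small $\zeta$. ∎

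We mainly take $V=W/(1+\gamma)$. Then $\|G\|_\infty\le\gamma/(1+\gamma)$, so $A_c$ is Hurwitz and
$$|T|\le(1+\gamma)|G|\le W.\tag{15}$$

To close the loop, the neurons must reproduce the prescribed spikes. Call a piecewise continuous input $y$ on $[0,2\tau)$ *admissible* if $y(2\tau^-)>\mu$ and the potential
$$\Xi(t):=\int_0^te^{-\mu(t-s)}[y(s)]_+ds$$
satisfies $\Xi<1$ on $[0,2\tau)$ and $\Xi(2\tau)=1$.

Suppose the response to the alternating train is admissible and satisfies $y(t+\tau)=-y(t)$. Then neuron 1 fires exactly at the even multiples of $\tau$ and, by symmetry, neuron 2 at the odd ones. This gives a periodic solution of (4).

**Lemma 3.** *Admissibility persists under sufficiently small changes of $\mu$, and of $y$ in the supremum norm, provided $\Xi(2\tau)=1$ is maintained.*

*Proof.* Choose $d>0$ such that $y>\mu+d$ on $[2\tau-d,2\tau)$. On $[0,2\tau-d]$, the perturbed potential remains below $1$ by uniform closeness. On the remaining interval its derivative is positive, so it first reaches $1$ at $2\tau$. ∎

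### D. Proofs of Theorem 2 and Corollary 1

*Step 1: the waveform.* Take $w_m=W(m\pi r)/(1+\gamma)$. Since $W$ is non-increasing,
$$\sum_{m\ge1\text{ odd}}W(m\pi r)^2\ge\frac1{2\pi r}\int_{\pi r}^\infty W^2\ge\frac{\beta-\gamma^2r}{2r}.$$
By (6) and (12), we can choose $M$ and the phases so that $P:=rp$ satisfies $\overline{|P|}>\psi$.

*Step 2: the firing phase.* We find $t_0$ and $\lambda_0\in(0,1)$ such that $\lambda_0P(\cdot+t_0)$ is admissible. If $\mu=0$, choose $t_0$ with $P(t_0)>0$ and put $\lambda_0=r/\overline{|P|}$.

If $\mu>0$, we use the periodic subthreshold response, as in the theory of phase locking [11]. Let $v>0$ be the $2\tau$-periodic solution of $\dot v=-\mu v+[P]_+$, and put
$$\lambda_0:=\frac1{v(t_0)(1-e^{-2\mu\tau})}.$$
The resulting potential is $\Xi(t)=\lambda_0\big(v(t+t_0)-e^{-\mu t}v(t_0)\big)$, so $\Xi(2\tau)=1$.

First let $t_0$ maximize $v$. The mean of $v$ is $\overline{|P|}/(2\mu)>\psi/(2\mu)$, so $\lambda_0<1$. Moreover,
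$$\Xi(t)\le\frac{1-e^{-\mu t}}{1-e^{-2\mu\tau}},\qquad\lambda_0P(t_0)=\frac\mu{1-e^{-2\mu\tau}}>\mu.$$
Thus the input is admissible.

The function $v$ is not constant on any interval, since otherwise the analytic function $P$ would be constant. Hence there are points arbitrarily near the maximizer with $\dot v>0$. Move $t_0$ to such a point. If it is close enough, $\lambda_0<1$ still holds and Lemma 3 preserves admissibility. Now $y_0:=\lambda_0P(t_0)>\mu/(1-e^{-2\mu\tau})$, and therefore
$$\rho:=\frac{e^{-2\mu\tau}y_0}{y_0-\mu}\in(0,1).\tag{16}$$
In both cases, shift the phases so that $t_0=0$.

*Step 3: the periodic solution.* Choose $\lambda=\lambda(\zeta)$ so that (14) gives $\Xi(2\tau)=1$. This function is continuous, with $\lambda(0)=\lambda_0<1$. For small $\zeta\ge0$, Lemma 3 gives a periodic solution $q^*=(x^*,\xi^*)$. For small $\zeta>0$, Lemma 2 and (15) give the stated frequency bounds and the arbitrarily small $\mathcal H_2$ norm. This proves (i).

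*Step 4: stability.* Let $\mu>0$. Given a state near $q^*(-\tau/2)$, follow (4) from time $-\tau/2$ to $\tau/2$, and then apply the symmetry $(x,\xi_1,\xi_2)\mapsto(-x,\xi_2,\xi_1)$. Call the resulting map $\Phi$. Exactly one spike occurs, at a time $\vartheta(x,\xi)$ near $0$. With $\epsilon:=1-e^{-\zeta\tau}$,
$$\Phi(x,\xi)=\big((1-\epsilon)x+\epsilon g(\vartheta),\,H(x,\xi)\big),\qquad g(\vartheta):=-\lambda e^{A(\tau/2-\vartheta)}b,$$
where $H$ gives the two exchanged potentials.

The output has finitely many zeros on each flow interval, and the threshold crossing is transversal. Dominated convergence and the implicit function theorem therefore show that $\vartheta$ and $H$ are $C^1$. Their derivatives are continuous in $\zeta$, including at $\zeta=0$. For each small $\zeta\ge0$, the points $q^*(s-\tau/2)$ with $s$ near $0$ form a regular $C^1$ curve of fixed points of $\Phi$. On this curve, $\vartheta=-s$.

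At $\zeta=0$ we have $B=0$, and differentiation at $q^*(-\tau/2)$ gives
$$H_\xi=e^{-\mu\tau}\begin{pmatrix}0&1\\ y_0/(y_0-\mu)&0\end{pmatrix}.$$
Its eigenvalues are $\pm\sqrt\rho$. For small $\zeta$, the Jacobian $D\Phi$ thus has two eigenvalues near $\pm\sqrt\rho$ and $2M$ eigenvalues near $1$.

To locate the latter, define at $\zeta=0$
$$d:=\dot x^*(-\tau/2),\qquad\varphi:=\vartheta_x+\vartheta_\xi(I-H_\xi)^{-1}H_x.$$
Here $g(\vartheta)=x^*(-\tau/2-\vartheta)$, so $g'(0)=-d$. Differentiating $H=\xi$ and $\vartheta=-s$ along the curve of fixed points gives $\varphi d=-1$. For $\zeta>0$ and $\upsilon\in\mathbb C$,
$$\epsilon^{-2M}\det\big((1+\epsilon\upsilon)I-D\Phi\big)=\det\begin{pmatrix}(\upsilon+1)I-g'\vartheta_x&-g'\vartheta_\xi\\-H_x&(1+\epsilon\upsilon)I-H_\xi\end{pmatrix}.$$
As $\zeta\to0$, the right-hand side converges locally uniformly to
$$\det(I-H_\xi)\det\big((\upsilon+1)I+d\varphi\big)=(1-\rho)\,\upsilon(\upsilon+1)^{2M-1}.$$
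By Hurwitz's theorem, $2M-1$ eigenvalues equal $1-\epsilon+o(\epsilon)$. The remaining eigenvalue is exactly $1$, with eigenvector tangent to the curve. Fix $\zeta>0$ so small that all the others lie in the open unit disc.

Choose $C^1$ coordinates $(s,v)$ in which the curve is $v=0$. In a suitable norm, nearby iterates satisfy
$$|v_{n+1}|\le\rho_1|v_n|,\qquad|s_{n+1}-s_n|\le c|v_n|\tag{17}$$
for some $\rho_1<1$. They therefore stay near the curve and converge to it. Since all spikes on the orbit are transversal, the orbit is locally asymptotically stable.

*Step 5: zero initial potentials.* Append an unforced state $\dot x_e=-\Lambda x_e$ and add $x_e$ to the output. This leaves $G$ unchanged and keeps $A$ and $A_c$ Hurwitz. By transversality, it adds errors of order $\sup|x_e|$ over each step to (17). These decay geometrically, so the orbit remains locally asymptotically stable.

Start from $x=\lambda b$, $\xi=0$ and $x_e=-\Lambda\xi_2^*(0)$, and let $\Lambda\to\infty$. On $[0,\tau/2]$, the rectified inputs satisfy $y_1\le y_1^*$ and $y_1\to y_1^*$ in $L^1$. Also $y_2-y_2^*=y_1-y_1^*+|x_e|$, and $|x_e|$ concentrates at $0$ with mass $\xi_2^*(0)$. Hence $\xi_\ell\le\xi_\ell^*+o(1)<1$ on this interval, no spike occurs, and the state at $\tau/2$ tends to $q^*(\tau/2)$.

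The later errors in (17) are $O(\Lambda e^{-\Lambda\tau(n+1/2)})$, and their sum tends to zero. For large $\Lambda$, the solution therefore converges to the orbit. ∎

*Proof of Corollary 1.* Let $r_1:=\beta/(4(1+\gamma)^2+\gamma^2)$. If $r=r_1$ and $\mu\le r_1/2$, then $\psi/r\le(1-e^{-1})^{-1}$. Since $\frac\pi2(1-e^{-1})^{-2}<4$, condition (6) holds. Thus $r^*(W,\mu)\ge r_1$ for these leaks, and $\mu^*(W)\ge r_1/2$. For $\gamma\le1/2$, we have $r_1\ge\beta/10$.

When $\mu=0$, (6) allows every $r<\beta/(\frac\pi2(1+\gamma)^2+\gamma^2)$. These estimates give all the lower bounds. The upper bounds follow from Theorem 1. ∎

### E. Proof of Theorem 3

After normalization, the scalar plant is $k/(s-a)$, with $k$ the original gain. Under the alternating train it has a solution with $x(0)=-k/(1+e^{a\tau})$ and $x(t+\tau)=-x(t)$. Its output $y^a$ satisfies $|y^a|\le k$.

Take $w_m=\varepsilon$ and $M=\lfloor\pi/(4\varepsilon^2)\rfloor+1$. By (12), we can choose $p(t)=p_1(rt)$ with $p_1$ independent of $r$, $\overline{|p_1|}>1$ and $p_1(0)>0$. Put $\lambda_0=1/\overline{|p_1|}<1$.

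Connect (13) in parallel with the scalar plant, with $\zeta\in(0,1]$. In the time variable $s=rt$, the half-period is $1$, the leak is $\mu/r$, and the input to the neurons is
$$r^{-1}y^a(s/r)+\lambda e^{-\zeta\{s/r\}}p_1(s).$$
As $r\to\infty$, this tends to $\lambda p_1(s)$, uniformly in $s$, $\zeta$ and bounded $\lambda$. The input $\lambda_0p_1$ is admissible for zero leak.

By the intermediate value theorem, there is $\lambda=\lambda_0+o(1)$ for which the potential at $s=2$ equals $1$. Lemma 3 gives the periodic solution for all large $r$, uniformly in $\zeta\in(0,1]$. For each such $r$, choose $\zeta$ small enough for Lemma 2 with $V\equiv\varepsilon$ and for the impulse-response bounds. Finally, (9) shows that the mean of $|y|$ is at least $r$, which is $r\Delta$ in the original units. ∎

### F. Proof of Theorem 4

*Item (i).* Consider a solution of (7) with infinitely many spikes, at times $t_j$ with signs $\varsigma_j$. For large $t$, put $\varrho:=\max\{\mu,N/t\}$. We bound $\eta_t$ and a test function in the same norms, and then pair them through (8).

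Let $F:=\eta_t-\mathcal T\eta_t$. As distributions on $\mathbb R$,
$$F'+\mu F=y_t-\nu_t-\mathcal K\eta_t+(\text{bounded atoms at }0\text{ and }t).$$
By (8), $y_t-\mathcal K\eta_t$ equals $Ce^{A_cs}z(0)$ for $s\in[0,t]$. For $s>t$, it equals $-Ce^{A_c(s-t)}(z(t)-e^{A_ct}z(0))$. Hence $F'+\mu F$ is a measure of total variation at most $N':=N+c$.

As $F$ vanishes at negative times, it is the causal convolution of this measure with $e^{-\mu s}$. It follows that $\mu\|F\|_1\le N'$ and $\mathrm{TV}(F)\le2N'$. Using $|\eta|\le1$ and (1),
$$\begin{aligned}(1-\gamma)\|D_h\eta_t\|^2&\le\langle D_h\eta_t,D_hF\rangle\le4N'h,\\(1-\gamma)\mu\|\eta_t\|^2&\le\mu\langle\eta_t,F\rangle\le N'.\end{aligned}$$

Define $\sigma(s):=\varsigma_je^{-\mu(t_j-s)}$ on $(t_{j-1},t_j]$ for $2\le j\le N$, and $\sigma=0$ elsewhere. The firing rule gives $\langle y_t,\sigma\rangle=N-1$. Also $|\sigma|\le1$, $\mathrm{TV}(\sigma)\le2N$ and $\mu\|\sigma\|^2\le N/2$.

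Both $\eta_t$ and $\sigma$ have squared norm at most $t$. With $\kappa:=4N'/(1-\gamma)$, each $f\in\{\eta_t,\sigma\}$ therefore satisfies
$$\varrho\|f\|^2\le\kappa/4,\qquad\|D_hf\|^2\le\kappa\min\{h,1/\varrho\}.\tag{18}$$

The identity $|\omega|=\frac2\pi\int_0^\infty(1-\cos\omega h)h^{-2}dh$ and the bound $1-\cos v\le v^2/2$ imply
$$\min\{|\omega|,\Omega\}\le\frac2\pi\int_{1/\Omega}^\infty\frac{1-\cos\omega h}{h^2}dh+\min\{\omega^2/\Omega,\Omega\}.$$
Integrate against $|\hat f|^2/(2\pi)$. By (18), the first term contributes
$$\frac1\pi\int_{1/\Omega}^\infty\frac{\|D_hf\|^2}{h^2}dh\le\frac\kappa\pi\big(1+[\ln(\Omega/\varrho)]_+\big).$$
By Lemma 1 with $U(\omega)=\min\{1,\Omega/\omega\}$, the second contributes at most $\pi\kappa/2$.

For (5), $|(i\omega+\mu)T(i\omega)|\le\gamma(\min\{|\omega|,\Omega\}+\mu)$. Pairing (8) with $\sigma$ and applying Cauchy–Schwarz with this weight gives
$$N-1\le c+\gamma\kappa\Big(\frac{1+[\ln(\Omega/\varrho)]_+}\pi+\frac\pi2+\frac14\Big).$$

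Let $\varrho_\infty:=\max\{\mu,r(q)\}$. If it is zero, there is nothing to prove. Otherwise, divide by $N$ and let $t\to\infty$ along a sequence with $N/t\to r(q)$. We obtain
$$[\ln(\Omega/\varrho_\infty)]_+\ge\frac\pi{4\gamma}-\Big(1+\frac\pi2+\frac{\pi^2}2\Big)>\frac\pi{4\gamma}-7.51.$$
The right-hand side is positive for $\gamma\le1/10$, which proves the bound. Global asymptotic stability follows as in Appendix B.

*Item (ii).* Let $V=W/(1+\gamma)$ and $w:=V(\sqrt\gamma\,\Omega)=\gamma(1+\gamma)^{-3/2}$. Let $M$ be the least integer with $2M+1>e^{\pi/(2w)}$, and set
$$r:=\frac{\sqrt\gamma\,\Omega}{\pi(2M-1)},\qquad p(t):=-2w\sum_{j=1}^M\sin\big((2j-1)\pi rt\big)=-2w\frac{\sin^2(M\pi rt)}{\sin(\pi rt)}.$$
Then $w\le V(m\pi r)$ for every harmonic used, and $p\le0$ on $(0,\tau)$. Moreover,
$$\overline{|p|}=\frac{4w}\pi\sum_{j=1}^M\frac1{2j-1}\ge\frac{2w}\pi\ln(2M+1)>1.$$

Choose $\lambda$ so that (14) has integral $-1$ over $(0,\tau)$. Then $\eta$ decreases strictly from $0$ to $-1$, so (7) reproduces the alternating train. As $\zeta\to0$, $\lambda\to1/\overline{|p|}<1$. By Lemma 2 and (15), the plant belongs to $\mathcal P(W)$ for small $\zeta>0$.

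Finally, $\gamma\le1/10$ gives $\pi/(2w)\le\pi/(2\gamma)+2.42$. Since $2M-1\le e^{\pi/(2w)}$ and $\pi e^{2.42}<36$, the rate $r$ satisfies the stated bound. ∎
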